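# Sample Complexity of Optimal Transport with General Costs: Only an Iterated Logarithm Can Be Saved

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation distance between two distributions on $k$ points can be estimated to any fixed accuracy from $\Theta(k/\log k)$ samples, although learning the distributions takes $\Theta(k)$. For the optimal transport (OT) cost under a general bounded cost matrix, the best published bounds are these same two quantities, and they leave open whether the logarithmic saving survives. In this paper, we show that it does not. For every $D$, estimation to accuracy $2^{-O(D)}$ requires $\Omega(k/\log^{(D)}k)$ samples, where $\log^{(D)}$ is the $D$-fold iterated logarithm. This holds for the Wasserstein distance of a metric with distances in $\{1,2\}$, even when one distribution is known. In particular, $\Omega(k)$ samples are necessary already at accuracy $2^{-O(\log^*k)}$. The proof builds a graph on $\exp(O(\log^5d))$ vertices whose induced matching number cannot be determined from moments of order $d$, and then substitutes such graphs into one another. Conversely, we give an estimator that attains accuracy $\varepsilon$ for every bounded cost from $O(\varepsilon^{-2}k/\log^{(D)}k)$ samples, with $D=O(\varepsilon^{-9})$. The optimal saving therefore lies between two iterated logarithms, whose depths tend to infinity as $\varepsilon\to0$.

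**Index Terms:** Optimal transport, Wasserstein distance, sample complexity, property estimation, Kantorovich duality, moment matching.

## I. Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. In machine learning, the ground cost often has no low-dimensional geometry. It may come from a learned representation, or from a behavioral distance between states of a Markov decision process [1]. The distributions, in turn, are usually available only through samples.

On $k$ points, the plug-in estimator attains accuracy $\varepsilon$ from $O(k/\varepsilon^2)$ samples, because that many samples suffice to learn both distributions. However, a single number can be easier to estimate than a distribution. For the cost $\mathbf 1\{x\ne y\}$, the OT cost is the total variation distance, and $\Theta(k/\log k)$ samples are necessary and sufficient at fixed accuracy [2], [3]. The same saving is available for entropy [4] and for additive Lipschitz properties [5]. This leads to a basic question: can a factor of $\log k$ be saved for every bounded cost?

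Existing techniques decide neither direction. The known estimators approximate a function of one or two probabilities by a polynomial and sum over the points, whereas a general OT cost does not split into such a sum. The known lower bounds are inherited from the total variation distance [6], so they cannot exceed $k/\log k$.

We answer the question in the negative and identify the form of the saving that remains. Our contributions are as follows.

- We prove that no fixed iterate of the logarithm can be saved at all constant accuracies. For every $D$, there is a constant accuracy at which $\Omega(k/\log^{(D)}k)$ samples are required.
- We introduce a hardness amplification for bipartite matching. Each step loses a constant factor in accuracy, but raises the number of hidden moments from $d$ to $\exp(d^{\Omega(1)})$.
- We construct an estimator that saves an iterated logarithm for every bounded cost. Together, the two bounds show that sublinear estimation ends at an accuracy governed by $\log^*k$.

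### A. Related Works

Valiant and Valiant [2] established the $k/\log k$ rate for the total variation distance, and Jiao, Han, and Weissman [3] determined its dependence on the accuracy. Do Ba *et al.* [7] studied the earth mover's distance on cubes and trees. For Euclidean costs in fixed dimension, Niles-Weed and Rigollet [6] proved a lower bound within a logarithmic factor of the plug-in rate. Recent minimax results concern Euclidean costs with vanishing separation [8] and entropic OT [9]. Our results concern the worst bounded cost on $k$ points and make no claim about fixed Euclidean dimension.

Our lower bound uses priors with matching moments, as in [3], [4]. Its one-dimensional ingredient is a variant of Špalek's dual polynomial for OR [10], read as a pair of indistinguishable distributions in the sense of [11]. Nearly orthogonal vectors were used to construct graphs with many large induced matchings by Fischer *et al.* [12] and by Goel, Kapralov, and Khanna [13]. Recursive hard instances for matching size appear in [14], [15]. In those works the graph itself is hidden. Here the estimator knows the whole graph, and only the vertex weights are hidden.

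Our estimator uses the splitting device of Diakonikolas and Kane [16] and the conversion of local algorithms into estimators due to Parnas and Ron [17]. It also draws on greedy matching over vertex samples [18], on the description of vertex sets by small fingerprints [19], and on the general idea of boosting a constant-factor matching routine [20].

### B. Outline

Section II defines the problem, and Section III states the results. Section IV constructs the graph that hides its matching number, and Section V derives the lower bound. Section VI presents the estimator. Section VII concludes. Three technical lemmas are proved in the appendices.

## II. Problem Description

Let $X$ and $Y$ be disjoint sets of at most $k$ points each, and let $c:X\times Y\to[0,1]$ be a known cost. For distributions $p$ on $X$ and $q$ on $Y$, define

$$
\mathrm{OT}_c(p,q)=\min_{\pi}\sum_{x,y}\pi_{xy}\,c(x,y),
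$$

where $\pi$ ranges over the couplings of $p$ and $q$.

**Definition 1.** The sample complexity $n(k,\varepsilon)$ is the least $n$ with the following property. For every such cost $c$, some estimator takes $n$ independent samples from each of $p$ and $q$ and, for all $p,q$, returns $\mathrm{OT}_c(p,q)$ within $\varepsilon$ with probability at least $2/3$.

The OT cost is $1$-Lipschitz in each argument with respect to the total variation distance $\mathrm{TV}$. An empirical distribution has expected TV error at most $\frac12\sqrt{k/n}$. Hence

$$
n(k,\varepsilon)=O(k/\varepsilon^2). \tag{1}
$$

Let $G$ be a bipartite graph with vertex weights $w\ge0$. A *plan* is a vector $\pi\ge0$ on the edges such that the total $\pi(v)$ on the edges at each vertex $v$ is at most $w_v$. The *matching number* $\nu(G,w)$ is the largest total mass of a plan. By the König–Egerváry theorem, it equals the least weight of a vertex cover. In particular, it is homogeneous in $w$, and

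$$
|\nu(G,w)-\nu(G,w')|\le\|w-w'\|_1. \tag{2}
$$

If $c$ is $0$ on the edges of $G$ and $1$ elsewhere, then

$$
\mathrm{OT}_c(p,q)=1-\nu(G,(p,q)). \tag{3}
$$

We write $w(A)=\sum_{v\in A}w_v$ and take logarithms in base two. Iterated logarithms are truncated at one:

$$
\log^{(0)}k=k,\qquad \log^{(j+1)}k=\max\{1,\log(\log^{(j)}k)\}.
$$

The least $j$ with $\log^{(j)}k=1$ is $\log^*k$. We also set $\mathrm{Tow}_0(x)=x$ and $\mathrm{Tow}_{j+1}(x)=2^{\mathrm{Tow}_j(x)}$. All implicit constants are absolute.

## III. Main Results

Our principal result is the following lower bound.

**Theorem 1.** *There is an absolute constant $\kappa\in(0,1)$ such that, for all integers $k\ge2$ and $D\ge1$ and all $0<\varepsilon\le\kappa^D$,*

$$
n(k,\varepsilon)\ \ge\ \frac{\kappa\,k}{\log^{(D)}k}.
$$

*The bound holds for a $\{0,1\}$-valued cost, even if $q$ is known.*

It is complemented by an upper bound of the same form.

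**Theorem 2.** *There is an absolute constant $C$ such that, for all $k\ge2$ and $0<\varepsilon\le1/2$,*

$$
n(k,\varepsilon)\ \le\ \frac{C\,k}{\varepsilon^2\log^{(D)}k},\qquad D=\lceil C\varepsilon^{-9}\rceil .
$$

The proofs are given in Sections V and VI, respectively.

With $D=2$, Theorem 1 already improves the known lower bound from $k/\log k$ to $k/\log\log k$ at an absolute constant accuracy. Taking $D=\log^*k$ in Theorem 1 and $D\le\frac12\log^*k$ in Theorem 2 gives, for a suitable constant $C'$,

$$
n(k,\varepsilon)=\Omega(k)\ \text{ if }\ \varepsilon\le\kappa^{\log^*k},\qquad
n(k,\varepsilon)=o(k)\ \text{ if }\ \varepsilon\ge C'(\log^*k)^{-1/9}.
$$

Thus, saving a large constant factor over $k$ at accuracy $\varepsilon$ requires $k$ to be a tower of height $\Omega(\log(1/\varepsilon))$. Section V-C extends Theorem 1 to Wasserstein distances and bisimulation metrics.

## IV. A Graph That Hides Its Matching Number

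Two distributions on binary vectors are *$d$-indistinguishable* if their marginals agree on every set of at most $d$ coordinates. In this section, we construct $d$-indistinguishable vertex weights whose expected matching numbers differ by a constant fraction of the graph size. The essential feature is that the graph is only quasi-polynomial in $d$.

### A. Indistinguishable Rows

**Lemma 1.** *There is an absolute constant $C_1$ such that, for $d\ge2$ and $m\ge d^2$, there are permutation-invariant, $d$-indistinguishable distributions $\eta_0,\eta_1$ on $\{0,1\}^m$ with expected Hamming weight at most $C_1$ and*

$$
\eta_1(z\ne0)-\eta_0(z\ne0)\ge1/C_1 .
$$

*Proof.* See Appendix A. ∎

### B. Construction of the Graph

**Lemma 2.** *There are absolute constants $d_{\min}\ge3$ and $\kappa_1\in(0,1)$ with the following property. For every $d\ge d_{\min}$, there is a bipartite graph $G_d$ with $N_d=2^{O(\log^5d)}$ vertices on each side, and there are $d$-indistinguishable distributions $\mu_0,\mu_1$ on its binary vertex weights $\sigma$, such that*

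$$
\mathbb E_{\mu_1}\nu(G_d,\sigma)-\mathbb E_{\mu_0}\nu(G_d,\sigma)\ge\kappa_1N_d .
$$

*Proof.* Set $r=\lceil2\log d\rceil$, $m=2^r$, $h=64r^3$, and $t=16r^2$. Choose $v_1,\dots,v_m\in\{\pm1\}^h$ with

$$
|\langle v_i,v_j\rangle|\le t\qquad(i\ne j).
$$

Such vectors exist. By Hoeffding's inequality, a random pair violates this condition with probability at most $2e^{-2r}$, and there are fewer than $4^r/2$ pairs.

*Addresses.* Let $X=(\mathbb Z_{2h}^h)^r$ and $N_d=|X|$, so that $\log N_d=O(r^4\log r)$. For $x=(x_1,\dots,x_r)\in X$, put

$$
\phi_{i,a}(x)=\langle v_i,x_a\rangle\bmod 2h .
$$

The *$i$-th address* $A_i(x)\in\{0,1\}^r$ has bits $\mathbf 1\{\phi_{i,a}(x)\ge h\}$ for $a\in[r]$. We call $x$ *$i$-deep* if $\phi_{i,a}(x)\bmod h$ lies in $[t,h-t-1]$ for every $a$.

For fixed $i$ and uniform $x$, the values $\phi_{i,a}(x)$ are independent and uniform. Hence the address is uniform, and conditionally on any address, $x$ is $i$-deep with probability $(1-\frac1{2r})^r\ge\frac12$.

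For $b\in\{0,1\}^r$, write $x+bv_i=(x_a+b_av_i)_{a\le r}$. Since $\langle v_i,v_i\rangle=h$,

$$
A_i(x+bv_i)=A_i(x)\oplus b,\quad\text{and $x+bv_i$ is $i$-deep if and only if $x$ is.} \tag{4}
$$

Since the other inner products are at most $t$ in absolute value,

$$
A_j(x\pm bv_i)=A_j(x)\quad\text{whenever $j\ne i$ and $x$ is $j$-deep.} \tag{5}
$$

*The graph.* Let $Y=\{(i,y):i\in[m],\ y\in X,\ A_i(y)=0\}$, so that $|Y|=N_d$. Join $(i,y)$ to the $m$ points $y+bv_i$, $b\in\{0,1\}^r$.

*The weights.* Let $z$ be a binary matrix with rows indexed by $[m]$ and columns indexed by $\{0,1\}^r$. Define $\sigma$ as follows.

- $\sigma_x=1$ if there is a $j$ such that $x$ is $j$-deep and $z_{j,A_j(x)}=1$. We call such a $j$ a *witness* for $x$.
- $\sigma_{(i,y)}=1$ if $y$ is $i$-deep and $z_{j,A_j(y)}=0$ for all $j\ne i$.

All other weights are zero. Let $\mu_s$ be the law of $\sigma$ when the rows of $z$ are drawn independently from $\eta_s$. Each weight reads at most one entry of each row, at a position that does not depend on $z$. Any $d$ weights therefore read at most $d$ fixed entries per row, so $\mu_0$ and $\mu_1$ are $d$-indistinguishable.

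*The matching number.* Suppose that $(i,y)$ and $x=y+bv_i$ both have weight one. If $j\ne i$ were a witness for $x$, then (5) would give $z_{j,A_j(y)}=1$, a contradiction. Thus $i$ is the unique witness for $x$. By (4), we have $b=A_i(x)$ and $z_{i,b}=1$. In particular, $x$ determines $(i,y)$.

Conversely, if $\sigma_{(i,y)}=1$ and $z_{i,b}=1$, then $y+bv_i$ has weight one by (4). The vertices of weight one therefore induce disjoint stars centered in $Y$, and

$$
\nu(G_d,\sigma)=\#\{(i,y):\sigma_{(i,y)}=1\text{ and row $i$ of $z$ is nonzero}\}.
$$

Let $\vartheta\le C_1/m$ be the mean of an entry of $z$, which is the same under both laws. We have $\vartheta\le1/2$ once $d_{\min}$ is large enough. Independence of the rows gives

$$
\mathbb E_{\mu_s}\nu(G_d,\sigma)=N_d\Big(1-\frac1{2r}\Big)^r(1-\vartheta)^{m-1}\,\eta_s(z\ne0).
$$

Since $(1-\vartheta)^{m-1}\ge e^{-2C_1}$, the lemma holds with $\kappa_1=e^{-2C_1}/(2C_1)$. ∎

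## V. Lower Bound on the Sample Complexity

In this section, we replace every vertex of $G_d$ by a smaller instance that hides the weight of that vertex. Repeating this operation proves Theorem 1.

### A. Substitution of Weighted Graphs

Let $G$ be a bipartite graph. For each vertex $v$ of $G$, take a weighted bipartite graph, called its *block*, with sides $X_v,Y_v$ and matching number $\nu_v$. Form the disjoint union of the blocks. For every edge $xy$ of $G$, with $x$ on the left, add all edges between $X_x$ and $Y_y$. Define the *residuals*

$$
\rho_x=w(X_x)-\nu_x\quad(x\text{ on the left}),\qquad
\rho_y=w(Y_y)-\nu_y\quad(y\text{ on the right}).
$$

**Lemma 3.** *The resulting graph has matching number $\sum_v\nu_v+\nu(G,\rho)$.*

*Proof.* Optimal plans within the blocks leave capacity $\rho_x$ in $X_x$ and $\rho_y$ in $Y_y$. Since the added edges form complete bipartite graphs, any plan for $(G,\rho)$ can be routed through this capacity. This proves the lower bound.

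For the upper bound, take a minimum vertex cover of $(G,\rho)$. For each of its left vertices $x$, select all of $X_x$. For each of its right vertices $y$, select all of $Y_y$. In every other block, select a minimum vertex cover. The selected vertices cover all edges and have the stated weight. ∎

### B. Hardness Amplification

Fix a sampling rate $\tau\in(0,1]$.

**Definition 2.** A *gadget* is a bipartite graph $G$, with sides $X,Y$, together with two random weight vectors $w^0,w^1$. The weights on $Y$ are deterministic and common to both vectors. Moreover, $w^s(X)=w^s(Y)=M$ always holds for a constant $M$, called the *mass*, and $G$ has at most $5M-2$ vertices. The *gap* is

$$
g=\frac{\mathbb E\,\nu(G,w^0)-\mathbb E\,\nu(G,w^1)}{M}.
$$

An *observation* consists of conditionally independent counts $\mathrm{Poi}(\tau w^s_x)$ for $x\in X$. The *visibility* is the TV distance between the laws of the observation for $s=0$ and $s=1$.

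The *initial gadget* has $X=\{x,x'\}$, $Y=\{y\}$, and the single edge $xy$. The vertex $y$ has weight one. The unit of weight on $X$ is at $x$ for $s=0$ and at $x'$ for $s=1$. This gadget has mass $1$, gap $1$, and visibility at most $\tau$.

**Lemma 4.** *Consider a gadget with mass $M$, gap $g>0$, and visibility at most $\delta$. Let $d\ge d_{\min}$, $N=N_d$, and $R=\lceil16/(\kappa_1g)^2\rceil$. If $2NR\delta\le1$, then there is a gadget with mass at most $3NRM$, gap at least $\kappa_1g/6$, and visibility at most $2^{-d}$.*

*Proof.* We first define a block that encodes a bit $s$. Take $R$ disjoint copies of the gadget, with independent weights distributed as $w^s$. Let $Z$ be $RM$ minus their total matching number, and put $B=R(M-\mathbb E\nu(G,w^0))\in[0,RM]$. Then

$$
\mathbb EZ=B+sRgM,\qquad\operatorname{Var}Z\le RM^2/4 .
$$

For a left block, add a vertex of weight $B$ to the $Y$-side and join it to the whole $X$-side. For a right block, do the same with the sides exchanged. By Lemma 3 applied to a single edge, the new vertex increases the matching number by $\min\{Z,B\}$. In either case, the block has residual $\rho=(Z-B)_+$ and matching number $RM-\rho$. Since the positive part is $1$-Lipschitz,

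$$
\mathbb E|\rho-sRgM|\le\sqrt R\,M/2. \tag{6}
$$

Substitute such blocks into $G_d$. To draw the new $w^0$, draw $\sigma\sim\mu_1$, and let the blocks encode the bits $\sigma_v$ independently. To draw the new $w^1$, use $\mu_0$ instead.

*Mass.* Both sides have total weight $M'=2NRM+NB\le3NRM$, and the weights on the $Y$-side remain deterministic. The number of vertices is at most $2N(R(5M-2)+1)\le5M'-2$.

*Gap.* By Lemma 3, the new matching number is

$$
\sum_v(RM-\rho_v)+\nu(G_d,\rho).
$$

The first term has the same expectation under $\mu_0$ and $\mu_1$, since their one-coordinate marginals agree. The new gap $g'$ therefore satisfies

$$
g'M'\overset{(a)}{\ge}RgM\cdot\kappa_1N-2N\sqrt R\,M\overset{(b)}{\ge}\tfrac12\kappa_1gNRM .
$$

Step $(a)$ uses Lemma 2 together with (2) and (6), and step $(b)$ uses the choice of $R$. Hence $g'\ge\kappa_1g/6$.

*Visibility.* The observation law of block $v$, given its bit, can be written as

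$$
\bar P_v+(2\sigma_v-1)\Gamma_v ,
$$

where $\bar P_v$ is a probability measure and $\Gamma_v$ is a signed measure with $\|\Gamma_v\|_1\le R\delta$. Expand the product of these laws over the $2N$ blocks, and average over $\sigma$. The term that uses $\Gamma_v$ exactly for $v\in I$ has coefficient $\mathbb E\prod_{v\in I}(2\sigma_v-1)\in[-1,1]$. For $|I|\le d$, this coefficient is the same under $\mu_0$ and $\mu_1$. The new visibility is therefore at most

$$
\sum_{j>d}\binom{2N}{j}(R\delta)^j\le\sum_{j>d}\frac1{j!}\le2^{-d}.\qquad∎
$$

### C. Proof of Theorem 1

We may assume that $k$ exceeds an absolute constant. For smaller $k$, at least one sample is needed, and it suffices to decrease $\kappa$.

*Choice of parameters.* Let $\varphi(d)=\lceil\log^6d\rceil$ and $\kappa_2=\kappa_1/6$. Choose an absolute constant $d_*\ge d_{\min}$ such that, for all $d\ge d_*$,

$$
\varphi(d)\le d/2,\qquad
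3N_d\left\lceil\frac{16}{(\kappa_1\kappa_2^{\log d})^2}\right\rceil\le2^{\varphi(d)}. \tag{7}
$$

This is possible because $\log N_d=O(\log^5d)$.

Define $e_1=\lceil\log k\rceil+10$ and $e_{j+1}=\varphi(e_j)$. Let $J\ge1$ be the largest integer $J\le D+1$ for which $e_1,\dots,e_J\ge d_*$. Set

$$
\tau=2^{-e_{J+1}},\qquad d_\ell=e_{J+1-\ell}\quad(1\le\ell\le J).
$$

We claim that

$$
1/\tau=O(\log^{(D)}k). \tag{8}
$$

If $J\le D$, then $e_{J+1}<d_*$, and (8) is immediate. Otherwise, fix a constant $A\ge12$ with $(\log A+6)^6+1\le A$. Induction on $j$ gives $e_j\le A(\log^{(j)}k)^6$. Hence

$$
e_{D+2}\le A(\log^{(D+2)}k)^6\le\log^{(D+1)}k+O(1),
$$

which proves (8).

*Iteration.* Starting from the initial gadget, apply Lemma 4 with $d_1,\dots,d_J$ in turn. Before step $\ell$, the visibility is at most $2^{-\varphi(d_\ell)}$. The gap is at least $\kappa_2^{\ell-1}\ge\kappa_2^{\log d_\ell}$, because $d_\ell\ge2^{\ell-1}$. By (7), the lemma applies and multiplies the mass by at most $2^{\varphi(d_\ell)}$.

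The exponents $\varphi(d_\ell)$ at least double from one step to the next, and $J\le1+\log e_1$. The final gadget therefore has visibility at most $2^{-10}/k$, and its mass and gap satisfy

$$
M\le2^{2\varphi(e_1)}\le\sqrt k/10,\qquad
g\ge\kappa_2^{J}\ge\max\{\kappa_2^{D+1},(\log k)^{-O(1)}\}.
$$

*Reduction to testing.* Take $t=\lfloor k/(5M)\rfloor$ disjoint copies of the final gadget. There are at most $k$ vertices in total, $tM\ge k/10$, and $t\ge\sqrt k$. Under hypothesis $s$, draw the weights of the copies independently from the law of $w^s$. Dividing all weights by $tM$ gives a random distribution $p$ and a fixed distribution $q$. Use the cost in (3).

The two means of $\mathrm{OT}_c(p,q)$ differ by $g$, and each variance is at most $1/(4t)$. By Chebyshev's inequality, the cost is within $g/8$ of its mean with probability at least $0.99$ under each hypothesis.

Suppose that an estimator attains accuracy $g/4$ with $n\le\tau tM/2$ samples. After random ordering, the observation is a sequence of $\mathrm{Poi}(\tau tM)$ independent samples from $p$. By (8), $\tau tM=\Omega(k/\log k)$, so this sequence has length at least $n$ with probability at least $0.99$.

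Run the estimator and compare its output with the midpoint of the two means. This identifies $s$ with probability at least $2/3-0.02$ under each hypothesis. However, the two observation laws are within TV distance $t\,2^{-10}/k\le2^{-10}$, a contradiction.

Thus $n(k,\varepsilon)\ge\tau k/20$ for $\varepsilon\le\kappa_2^{D+1}/4$. By (8), the theorem holds for a sufficiently small $\kappa\le\kappa_2^2/4$. ∎

**Corollary 1.** *After decreasing $\kappa$, the bound of Theorem 1 also holds for:*

1. *estimating the $1$-Wasserstein distance on a known metric space with at most $k$ points and nonzero distances in $\{1,2\}$;*
2. *estimating the bisimulation metric of a Markov decision process with at most $k+2$ states, at most $k$ actions, and discount $1/2$, in which only one transition distribution is unknown.*

*Proof.* On the vertices of the graph above, put distance $1$ on the edges and distance $2$ on all other distinct pairs. This is a metric, denoted by $\mathrm{dist}$, and $W_1(p,q)=1+\mathrm{OT}_c(p,q)$. This proves the first claim.

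The bisimulation metric [1] is the unique solution of

$$
b(u,v)=\max_a\big\{|r(u,a)-r(v,a)|+\tfrac12\mathrm{OT}_b(P(\cdot|u,a),P(\cdot|v,a))\big\}.
$$

Make every point an absorbing state, index the actions by the points, and set $r(v,a)=\mathrm{dist}(v,a)/2$. Then $b=\mathrm{dist}$ on these states. Add two states with zero reward that move according to $p$ and $q$, respectively, under every action. Their distance is $W_1(p,q)/2$. ∎

## VI. An Estimator That Saves an Iterated Logarithm

The estimator works with the dual transport program. It keeps a bounded-degree set of dual constraints and enlarges this set in rounds. We first describe the statistics that can be estimated at a low sampling rate, and then show that such statistics suffice to find violated constraints.

Throughout this section, $V=X\cup Y$ has at most $4k$ vertices. The weights are $w_v=\min\{w_v^+,B\}$, where $B\ge1$ and $w^+(X)=w^+(Y)=k$. A *batch* consists of independent counts $\mathrm{Poi}(\tau w_v^+)$ for $v\in V$, where $0<\tau\le1$. Section VI-C reduces the problem to this setting.

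### A. Estimation of Local Statistics

**Definition 3.** A function $F=\sum_j\lambda_jF_j$ on $[0,B]^V$ is *$M$-local* if the following conditions hold.

- Each $F_j$ takes values in $[-1,1]$, is $M$-Lipschitz in $\ell_1$, and depends on a set $I_j$ of at most $M$ coordinates.
- $\sum_j|\lambda_j|\le Mk$, and $\sum_{j:v\in I_j}|\lambda_j|\le M$ for every $v$.

**Lemma 5.** *Let $M\ge\max\{2,B,1/\tau\}$. There is a number $K=2^{M^{O(1)}}$ such that every known $M$-local function $F$ has an estimator $\hat F$, based on one batch, with*

$$
\Pr\{|\hat F-F(w)|>k/M\}\le2e^{-k/K}.
$$

*Proof.* See Appendix B. ∎

### B. Finding a Sparse Subgraph with a Large Matching

Fix $\gamma\in(0,1)$, let $\Lambda=(640/\gamma)^2$, and let $0<\theta\le\min\{1/B,(\gamma/256)^2\}$. For a bipartite graph $H$ on $V$, a set $U\subseteq V$, and weights $a$, define

$$
\ell_v=\theta\sum_{v':\,vv'\in H}a_{v'},\qquad
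\Phi_H(a)=\sum_va_v\Big(\frac{\ell_v}2-\frac{\ell_v^2}8\Big),\qquad
\Xi_{H,U}(a)=4\Phi_H(a)-a(V\setminus U).
$$

We call $\Xi_{H,U}$ the *score* of the pair $(H,U)$.

**Lemma 6.** *For every bipartite graph $G$ on $V$, there is a family $\mathcal H$ of at most $\exp(4\theta^{1/4}k)$ pairs $(H,U)$, with $H\subseteq G$ of maximum degree at most $\Lambda/\theta$, such that for all $a\in[0,B]^V$ with $a(V)\le2k$:*

1. *every pair in $\mathcal H$ satisfies $\nu(G,a)\le33\,\nu(H,a)-\Xi_{H,U}(a)$;*
2. *some pair in $\mathcal H$ satisfies $\Xi_{H,U}(a)\ge-\gamma k/8$.*

*Proof.* Fix an order on the edges of $G$. For $S\subseteq V$, let $\mathrm{Gr}(S)$ be the unweighted greedy matching of $G[S]$ in this order. Define

$$
H_S=\{xy\in G:xy\in\mathrm{Gr}(S\cup\{x,y\})\},\qquad
U_S=\{v:v\text{ is unmatched in }\mathrm{Gr}(S\cup\{v\})\}.
$$

We have $G[U_S]\subseteq H_S$. Indeed, let $x,y\in U_S$ be adjacent. The greedy runs on $S\cup\{x\}$ and on $S\cup\{y\}$ accept the same edges as the run on $S$. So does the run on $S\cup\{x,y\}$ until it reaches $xy$, which it then accepts.

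Let $Z_S$ be the set of vertices of degree above $\Lambda/\theta$ in $H_S$. Delete the edges at $Z_S$ from $H_S$, and delete $Z_S$ from $U_S$. This gives a pair $(H,U)$ with $G[U]\subseteq H$. Let $\mathcal H$ consist of these pairs for $|S|\le\sqrt\theta\,k$. Its size is at most $(4e/\sqrt\theta)^{\sqrt\theta k}\le\exp(4\theta^{1/4}k)$.

*First claim.* We can write

$$
\Phi_H(a)=\sum_{xy\in H}\theta a_xa_y\Big(1-\frac{\ell_x+\ell_y}8\Big).
$$

Putting mass $\theta a_xa_y/8$ on each edge with $\ell_x,\ell_y\le8$ gives a plan, so $\Phi_H(a)\le8\nu(H,a)$. A vertex cover of $H$, together with $V\setminus U$, covers $G$. Therefore

$$
\nu(G,a)\le\nu(H,a)+a(V\setminus U)\le33\,\nu(H,a)-\Xi_{H,U}(a).
$$

*Second claim.* Include each $v$ in $S$ independently with probability $\theta a_v$. Let $\ell_v$ now refer to $H_S$, and put $t_v=\Pr\{v\notin U_S\}$. We show that

$$
\mathbb E\ell_v=t_v,\qquad\mathbb E\ell_v^2\le2t_v. \tag{9}
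$$

By symmetry, assume $v\in X$. Condition on $S\cap X$ and run the greedy algorithm on $S\cup\{v\}$. Reveal whether $y\in S$ only when an edge from an unmatched vertex of $(S\cap X)\cup\{v\}$ to $y$ is scanned for the first time. We say that this vertex *probes* $y$.

Up to that moment, the run does not depend on whether $y\in S$. Hence $vy\in H_S$ exactly when $v$ probes $y$. Each such probe succeeds with conditional probability $\theta a_y$, and $v$ stops probing after its first success.

Thus $\ell_v=\sum_ih_i$, where $h_i$ is the conditional success probability of the $i$-th probe by $v$. Its expectation is the probability of a success, which is $t_v$. For the same reason, the conditional expectation of $\sum_{j\ge i}h_j$ just before the $i$-th probe is at most one. The inequality $\ell_v^2\le2\sum_ih_i\sum_{j\ge i}h_j$ now gives (9).

It follows that $\mathbb E\Phi_{H_S}(a)\ge\frac14\sum_va_vt_v$, and hence $\mathbb E\,\Xi_{H_S,U_S}(a)\ge0$. To bound the effect of the deletions, note that

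$$
\mathbb E\,a(Z_S)\le\frac1\Lambda\mathbb E\sum_va_v\,\theta\deg_{H_S}(v)
=\frac1\Lambda\sum_{v}\mathbb E\ell_v\le\frac{4k}\Lambda .
$$

The deletions can only decrease each $\ell_v$, so they reduce $\Phi$ by at most $\sum_{v\in Z_S}a_v\ell_v$. By (9) and the Cauchy–Schwarz inequality, this sum has mean at most $4k/\sqrt\Lambda$. The score after the deletions therefore has mean at least $-20k/\sqrt\Lambda$.

The score never exceeds $4k$, since $\ell/2-\ell^2/8\le1/2$. Also, $\Pr\{|S|>\sqrt\theta k\}\le2\sqrt\theta\le1/2$. Consequently, some $S$ with $|S|\le\sqrt\theta k$ has score at least

$$
-40k/\sqrt\Lambda-16\sqrt\theta\,k\ge-\gamma k/8.\qquad∎
$$

Each score in Lemma 6 is a cubic polynomial in $a$. By the degree bound,

$$
\text{the absolute coefficients of the monomials containing any given $a_v$ sum to }O(\Lambda^2). \tag{10}
$$

This bound does not depend on $\theta$. Decreasing $\theta$ thus shrinks the family without making its scores harder to estimate.

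### C. Proof of Theorem 2

We obtain error $12\varepsilon$ when $1/\varepsilon$ is an integer, and the theorem follows by rescaling. Let $L=\log^{(D)}k$. If $L\le2$, we use (1). Otherwise $k=\mathrm{Tow}_D(L)$, and we show that $3k/L$ samples from each distribution suffice.

*Reduction to bounded weights.* Give each point a weight $\omega_v$ equal to $k$ times its probability. Draw counts $n_v\sim\mathrm{Poi}(\omega_v/L)$, and split $v$ into $n_v+1$ copies of equal weight, each with the costs of $v$. Later samples at $v$ are assigned to uniformly random copies. The OT cost is unchanged. Let $w^+$ denote the weights of the copies.

Since $\mathbb E(n_v+1)^{-1}\le L/\omega_v$, we have $\mathbb E\|w^+\|_2^2\le2kL$. Put $B=100L/\varepsilon$ and $w=\min\{w^+,B\}$. By the inequalities of Chebyshev and Markov, with probability at least $0.95$,

$$
|V|\le4k,\qquad\|w^+-w\|_1\le\|w^+\|_2^2/B\le\varepsilon k .
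$$

We condition on this event.

Let $u_{xy}=1-c(x,y)$, and let $\mathcal V(w)$ be the maximum of $\sum u_{xy}\pi_{xy}$ over plans on the complete bipartite graph. By linear programming duality,

$$
\mathcal V(w)=\min\Big\{\sum_vw_vf_v:\ f\in[0,1]^V,\ f_x+f_y\ge u_{xy}\text{ for all }x,y\Big\}. \tag{11}
$$

The OT cost equals $1-\mathcal V(w^+)/k$, and $|\mathcal V(w^+)-\mathcal V(w)|\le\varepsilon k$.

*The restricted dual.* For a set $H$ of pairs, define

$$
P(H)=\min\Big\{\sum_v\Big(w_vf_v+\frac\varepsilon2(1+w_v)f_v^2\Big):\ f\ge0,\ f_x+f_y\ge u_{xy}\text{ for }xy\in H\Big\}. \tag{12}
$$

Its minimizer $f^H$ lies in $[0,1]^V$, since truncation at one preserves feasibility. Inserting a minimizer of (11) gives

$$
0\le P(H)\le\mathcal V(w)+3\varepsilon k\le4k. \tag{13}
$$

For $H'\supseteq H$, strong convexity gives

$$
P(H')-P(H)\ge\frac\varepsilon2\sum_vw_v(f_v^{H'}-f_v^H)^2. \tag{14}
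$$

Set

$$
\gamma=\varepsilon^3,\qquad\zeta=\frac{\varepsilon\gamma}{132},\qquad
T=\Big\lceil\frac{16}{\varepsilon\zeta^2}\Big\rceil+1=O(\varepsilon^{-9}),\qquad\tau=\frac1{LT}.
$$

**Lemma 7.** *Let $H$ have maximum degree at most $\Delta$, where $\Delta\ge\max\{B,1/\zeta\}$. There is a map $\tilde f:[0,B]^V\to[0,1]^V$, which does not depend on the unknown weights, such that*

$$
\sum_vw_v|\tilde f_v(w)-f_v^H|\le\zeta k\qquad\text{whenever }w(V)\le2k.
$$

*For some $M_0=2^{\Delta^{O(1)}}$, each $\tilde f_v$ is $M_0$-Lipschitz and depends on at most $M_0$ coordinates, and each coordinate affects at most $M_0$ of these functions.*

*Proof.* See Appendix C. ∎

*The algorithm.* Start with $H=\emptyset$ and $\Delta=\max\{B,1/\tau,\Lambda,1/\zeta\}$. Perform $T$ rounds, each with a fresh batch.

In a round, take $\tilde f$ from Lemma 7. For $\alpha,\beta\in\{0,\varepsilon,\dots,1\}$, let

$$
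G_{\alpha\beta}=\{xy:u_{xy}\ge\alpha+\beta+3\varepsilon\}.
$$

With $\chi(t)=\min\{1,t_+\}$, define the following functions of $w$:

$$
a^{\alpha\beta}_x=w_x\,\chi\Big(1+\frac{\alpha-\tilde f_x}\varepsilon\Big)\quad(x\in X),\qquad
a^{\alpha\beta}_y=w_y\,\chi\Big(1+\frac{\beta-\tilde f_y}\varepsilon\Big)\quad(y\in Y).
$$

By Lemma 7 and (10), the statistic $\sum_vw_v\tilde f_v$ and all scores evaluated at $a^{\alpha\beta}$ are $M$-local functions of $w$. Here $M=2^{\Delta^{O(1)}}$ does not depend on $\theta$, and we take $M\ge\Delta$. Let $K\ge M$ be given by Lemma 5, and put $\theta=(8K)^{-4}$. This value is admissible in Lemma 6. The round has three steps.

1. Estimate $\sum_vw_v\tilde f_v$.
2. For each $(\alpha,\beta)$, estimate at $a^{\alpha\beta}$ the scores of all pairs in the family of Lemma 6 for $G_{\alpha\beta}$. Let $(H_{\alpha\beta},U_{\alpha\beta})$ have the largest estimated score.
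3. Add all the graphs $H_{\alpha\beta}$ to $H$, and increase $\Delta$ by $4\varepsilon^{-2}\Lambda/\theta$.

The output is $1-\hat{\mathcal V}/k$, where $\hat{\mathcal V}$ is the largest estimate obtained in step 1.

*Probability of success.* Each family has at most $e^{k/(2K)}$ members. Conditionally on the earlier rounds, all estimates in a round are therefore accurate within $k/M\le\gamma k/8$, except with probability $O(\varepsilon^{-2})e^{-k/(2K)}$.

One round replaces $\Delta$ by at most $\mathrm{Tow}_{O(1)}(\Delta)$. Hence every $K$ is at most $\mathrm{Tow}_{O(T)}(L)$. For a sufficiently large constant $C$ in the definition of $D$, we have $K,T,L\le k^{1/4}$, and all estimates are accurate with probability at least $0.95$.

The number of samples requested from each distribution is Poisson with mean $2k/L$, so it is at most $3k/L$ with probability at least $0.99$. All the required events hold together with probability above $2/3$, and we assume them from now on.

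*Some round has few violations.* Suppose that, in a given round, $\nu(G_{\alpha\beta},a^{\alpha\beta})\ge\gamma k$ for some $(\alpha,\beta)$. The selected pair has true score at least $-\gamma k/2$. By Lemma 6, there is a plan $\pi$ for $(H_{\alpha\beta},a^{\alpha\beta})$ of mass at least $\gamma k/66$.

On the support of $\pi$, we have $\tilde f_x<\alpha+\varepsilon$ and $\tilde f_y<\beta+\varepsilon$. For the enlarged graph $H'$, it follows that

$$
(f_x^{H'}-\tilde f_x)+(f_y^{H'}-\tilde f_y)\ge\varepsilon
$$

on this support. Summing against $\pi$ and using $\pi(v)\le w_v$ gives $\sum_vw_v|f_v^{H'}-\tilde f_v|\ge2\zeta k$. By Lemma 7, $\sum_vw_v|f_v^{H'}-f_v^H|\ge\zeta k$. The Cauchy–Schwarz inequality and (14) then yield

$$
P(H')-P(H)\ge\varepsilon\zeta^2k/4 .
$$

By (13), this cannot occur in all $T$ rounds.

*Accuracy.* Consider a round in which every $G_{\alpha\beta}$ has a vertex cover $Z_{\alpha\beta}$ of $a^{\alpha\beta}$-weight below $\gamma k$. Let $Z$ consist of the vertices $v$ that lie in some $Z_{\alpha\beta}$ with $a_v^{\alpha\beta}=w_v$. Then $w(Z)\le4\varepsilon^{-2}\gamma k=4\varepsilon k$.

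Given a pair $xy$, round $\tilde f_x$ and $\tilde f_y$ up to grid values $\alpha$ and $\beta$. Both endpoints have their full weight in $a^{\alpha\beta}$. If $xy\in G_{\alpha\beta}$, one endpoint therefore lies in $Z$. Otherwise, $u_{xy}\le\tilde f_x+\tilde f_y+5\varepsilon$. Thus $\min\{1,\tilde f+3\varepsilon+\mathbf 1_Z\}$ is feasible in (11), and

$$
\mathcal V(w)\le\sum_vw_v\tilde f_v+10\varepsilon k .
$$

In every round, Lemma 7 and (13) also give $\sum_vw_v\tilde f_v\le\mathcal V(w)+4\varepsilon k$. Hence $|\hat{\mathcal V}-\mathcal V(w)|\le11\varepsilon k$, and the output has error at most $12\varepsilon$. ∎

## VII. Conclusion

We have shown that the logarithmic saving available for the total variation distance does not extend to optimal transport with general costs. At accuracy $\varepsilon$, the saving is at most an iterated logarithm of depth $\Omega(\log(1/\varepsilon))$. This holds even for metrics with two nonzero distances and one known distribution. Conversely, an iterated logarithm of depth $O(\varepsilon^{-9})$ can always be saved over the plug-in bound.

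Our bounds leave the optimal depth between logarithmic and polynomial in $1/\varepsilon$. The upper bound is also purely statistical, since the estimator searches exponentially large families.

## Appendix A: Proof of Lemma 1

Let $S=\{0,2,3\}\cup\{j^2:1\le j\le d\}$, and define

$$
\psi(s)=\prod_{s'\in S\setminus\{s\}}(s-s')^{-1}\qquad(s\in S).
$$

By Lagrange interpolation, $\sum_s\psi(s)Q(s)=0$ for every polynomial $Q$ of degree at most $|S|-2=d+1$.

We have $|\psi(0)|^{-1}=6(d!)^2$. For $1\le j\le d$,

$$
\prod_{0\le i\le d,\ i\ne j}|j^2-i^2|=\frac{(d-j)!\,(d+j)!}2\ge\frac{(d!)^2}2,
\qquad\text{so}\qquad
\frac{|\psi(j^2)|}{|\psi(0)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.
$$

For the two remaining nodes,

$$
\frac{|\psi(2)|}{|\psi(0)|}=3\prod_{j=1}^d\Big|1-\frac2{j^2}\Big|^{-1},\qquad
\frac{|\psi(3)|}{|\psi(0)|}=2\prod_{j=1}^d\Big|1-\frac3{j^2}\Big|^{-1}.
$$

Both products are bounded uniformly in $d$. Hence $\sum_s(1+s)|\psi(s)|\le C_1|\psi(0)|$ for an absolute constant $C_1$.

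The positive and negative parts of $\psi$ have the same mass, which lies between $|\psi(0)|$ and $C_1|\psi(0)|$. Normalize them to probability distributions. They have equal moments up to order $d$, and their means are at most $C_1$. One gives probability at least $1/C_1$ to the node $0$, and the other gives it probability zero.

Let $\eta_0$ and $\eta_1$ draw a Hamming weight from the former and the latter, respectively, and then draw a uniform vector of that weight. The probability of any pattern on at most $d$ coordinates is a polynomial of degree at most $d$ in the Hamming weight. The two laws are therefore $d$-indistinguishable. ∎

## Appendix B: Proof of Lemma 5

Let $Q=\lceil4M^4B\rceil$, $\xi=B/Q$, and $\eta=1/(8M^3(Q+1))$. Let $h_0,\dots,h_Q$ be the piecewise linear hat functions of the grid $\{0,\xi,\dots,B\}$. They are nonnegative, sum to one on $[0,B]$, and are $(1/\xi)$-Lipschitz.

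*One coordinate.* Let $J\ge\tau B$ be an integer. Distribute the count at $v$ uniformly at random among $J$ bins. Each bin is empty independently with probability $s=\exp(-\tau w_v^+/J)$. Products of these indicators give an unbiased estimator of any polynomial in $s$ of degree at most $J$. This estimator is bounded by the sum of the absolute coefficients.

Write $s=\cos^2\phi$ with $0\le\phi<\pi/2$. Wherever $w_v^+\le B$,

$$
\frac{dw_v^+}{d\phi}=\frac{2J}\tau\tan\phi
=\frac{2J}\tau\sqrt{e^{\tau w_v^+/J}-1}\le\sqrt{8JB/\tau}.
$$

Thus $h_i(\min\{w_v^+,B\})$ extends to an even, $\pi$-periodic function of $\phi$ with Lipschitz constant $\xi^{-1}\sqrt{8JB/\tau}$.

Jackson's theorem [21] states that an even, $\pi$-periodic, $A$-Lipschitz function is within $O(A/J)$ of a polynomial of degree $J$ in $\cos2\phi=2s-1$. Here the error is $O(\xi^{-1}\sqrt{B/(\tau J)})$, which is at most $\eta$ for some $J=M^{O(1)}$. The polynomial is bounded by $2$ for $s\in[0,1]$. Its Chebyshev expansion therefore shows that its absolute coefficients sum to $2^{O(J)}$. We obtain estimators $\hat h_{v,i}$, independent across $v$, with

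$$
|\mathbb E\hat h_{v,i}-h_i(w_v)|\le\eta,\qquad|\hat h_{v,i}|\le2^{O(J)}.
$$

*Several coordinates.* Define

$$
\hat F=\sum_j\lambda_j\sum_{\mathbf i\in\{0,\dots,Q\}^{I_j}}F_j(\xi\mathbf i)\prod_{v\in I_j}\hat h_{v,i_v}.
$$

Interpolation with the exact hat functions changes $F_j(w)$ by at most $M^2\xi$. Replacing the hat functions by the means of their estimators adds an error of at most

$$
(1+(Q+1)\eta)^M-1\le2M(Q+1)\eta .
$$

The bias of $\hat F$ is therefore at most $Mk\,(M^2\xi+2M(Q+1)\eta)\le k/(2M)$.

Changing the data at one vertex changes $\hat F$ by at most

$$
b=2M\big((Q+1)2^{O(J)}\big)^M=2^{M^{O(1)}}.
$$

McDiarmid's inequality [22] gives $\Pr\{|\hat F-\mathbb E\hat F|>t\}\le2\exp(-2t^2/(|V|b^2))$. Taking $t=k/(2M)$ proves the lemma. ∎

## Appendix C: Proof of Lemma 7

Introduce multipliers $\pi_{xy}\ge0$ for the edge constraints in (12). The Lagrangian is

$$
\mathcal L(f,\pi)=\sum_v\Big((w_v-\pi(v))f_v+\frac\varepsilon2(1+w_v)f_v^2\Big)+\sum_{xy\in H}\pi_{xy}u_{xy}.
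$$

Its minimizer over $f\ge0$ is

$$
f_v(\pi)=\frac{(\pi(v)-w_v)_+}{\varepsilon(1+w_v)}.
$$

The dual function $\Psi(\pi)=\mathcal L(f(\pi),\pi)$ is concave. Its gradient has entries $u_{xy}-f_x(\pi)-f_y(\pi)$. The gradient is $(2\Delta/\varepsilon)$-Lipschitz, because the incidence matrix of $H$ has squared operator norm at most $2\Delta$.

By strong duality for convex quadratic programs, there is a maximizer $\pi^*$ with $\Psi(\pi^*)=P(H)$ and $f(\pi^*)=f^H\le1$. Hence $\pi^*(v)\le3B$ for every $v$, and $\|\pi^*\|_2^2\le36B^2k$.

Run $R$ steps of projected gradient ascent from $\pi^0=0$, with step size $\varepsilon/(2\Delta)$. For a concave function with an $A$-Lipschitz gradient and step size $1/A$, the resulting suboptimality is at most $A\|\pi^0-\pi^*\|_2^2/(2R)$ [23, Theorem 3.1]. Therefore

$$
\frac\varepsilon2\sum_v(1+w_v)\big(f_v^H-f_v(\pi^R)\big)^2
\overset{(a)}{\le}\mathcal L(f^H,\pi^R)-\Psi(\pi^R)
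\overset{(b)}{\le}P(H)-\Psi(\pi^R)
\le\frac{36\Delta B^2k}{\varepsilon R}.
$$

Step $(a)$ uses the strong convexity of $\mathcal L$ in $f$, and step $(b)$ uses the feasibility of $f^H$.

Set $\tilde f=\min\{1,f(\pi^R)\}$. By the Cauchy–Schwarz inequality,

$$
\sum_vw_v|\tilde f_v-f_v^H|\le\frac{12Bk}\varepsilon\sqrt{\Delta/R}.
$$

This is at most $\zeta k$ for some $R=\Delta^{O(1)}$.

Each step uses only adjacent data, so $\tilde f_v$ depends only on the weights within distance $R$ of $v$ in $H$. Such a ball has at most $\Delta^{R+1}$ vertices, and each vertex lies in at most that many balls. All multipliers remain in $[0,R]$. On this domain, each update is $\Delta^{O(1)}$-Lipschitz in $(\pi,w)$ with respect to the maximum norm. Hence $\tilde f_v$ is $\Delta^{O(R)}$-Lipschitz, and we may take $M_0=\Delta^{O(R)}=2^{\Delta^{O(1)}}$. ∎
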